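# Sharp Entropy of Kernel Classifiers for Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the class of Gaussian kernel classifiers is when its inputs are curves. Wakayama and Imaizumi (2024) assume that the curves have metric entropy of order $\varepsilon^{-\gamma}$, and bound the entropy of the classifiers by an exponential of this quantity. We ask for the true relation between the two entropies. For Sobolev-type ellipsoids, we prove that their ratio converges, and we identify the limit through an optimal design problem. Nonlinear terms contribute to the limit if and only if $\gamma<2$. For monotone curves, the ratio diverges as $\exp\{(c+o(1))(\log 1/\varepsilon)^{2/5}\}$, and we compute $c$. For both classes, we also find the number of curves required under a hard-margin condition, including the constant of the second-order term. The proofs rest on (i) an adaptive covering by ellipsoids, and (ii) a weighted count of monomials of growing degree.

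## 1. Introduction

Functional data can admit perfect classification (Delaigle and Hall, 2012). Wakayama and Imaizumi (2024) studied how a classifier in a reproducing kernel Hilbert space (RKHS) approaches it, using a hard-margin condition and a covering number. These two notions are closely linked. If a function separates the classes with margin larger than $\varepsilon$, then every uniform $\varepsilon$-approximation of it is a perfect classifier. Hence the sup-norm entropy $H(\varepsilon)$ of the unit ball of the RKHS bounds the description length of a perfect classifier.

Their assumption on the set $\mathcal X$ of curves is $\log\mathcal N(\varepsilon,\mathcal X,\|\cdot\|)\le V\varepsilon^{-\gamma}$, with smooth paths and monotone paths among the examples. From it, they derive
$$H(\varepsilon)\lesssim \exp\{V(3/\varepsilon)^{\gamma}\}.$$
This raises the following question about the Gaussian kernel used in their experiments. *How much larger is the entropy of the classifiers than that of the curves, and is the answer the same for all of these examples?*

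Earlier results do not settle it. On $[0,1]^p$, the entropy has order $(\log 1/\varepsilon)^{p+1}/(\log\log 1/\varepsilon)^p$ (Kühn, 2011), and Steinwart and Fischer (2021) studied the dependence on $p$. These results concern finite-dimensional inputs. For a general $\mathcal X$, the convex hull bounds of Carl, Kyrezi and Pajor (1999) and entropy duality (Artstein, Milman and Szarek, 2004) give $\varepsilon^{-\max\{\gamma,2\}}$ up to logarithmic factors.

We answer the question for smooth paths and for monotone paths. Let $h$ be the bandwidth. For ellipsoids, we prove
$$\frac{H(\varepsilon)}{\log\mathcal N(\varepsilon,\mathcal X,\|\cdot\|)}\longrightarrow \Big(\frac2h\Big)^{\gamma/2}\Theta,$$
where $\Theta$ is the value of a design problem for the kernel matrix. For monotone curves, whose entropy has order $1/\varepsilon$, we prove
$$H(\varepsilon)=\frac1\varepsilon\exp\Big\{\Big(\frac52+o(1)\Big)\Big(\frac{c_0^2\log^2(1/\varepsilon)}{2\pi^2h}\Big)^{1/5}\Big\},\qquad c_0=\max_{y>0}\frac{\log(1+y^2)}{y}\approx0.805 .$$
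Thus Lipschitz curves and monotone curves, which both form convex sets with $\gamma=1$, give classifier classes of different orders. We obtain equally precise expansions for the sample size needed under a hard margin. We are not aware of earlier results giving these constants or second-order terms.

Two ideas drive the proofs. On an ellipsoid, the sup-norm is essentially a maximum of Hilbert norms. We show that covering in all of them at once costs asymptotically no more than covering in the worst one. This step uses the online gradient method of Zinkevich (2003). On monotone curves, the entropy comes from polynomials whose degree grows like $(\log 1/\varepsilon)^{2/5}$. Our decomposition of them into shells follows work on mixed smoothness in fixed dimension (Belinsky, 1998; Dunker et al., 1999). We combine it with Maurey's sampling argument, Rankin's counting trick, and a choice of weights that is sharp as the degree grows.

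Section 2 describes the setting, Section 3 states the results, and Section 4 discusses their scope. The appendices contain the proofs.

### 1.1 Notation

We write $\|\cdot\|$ for the $L^2$ or Euclidean norm, and $\|\cdot\|_\infty$ for the sup-norm on $\mathcal X$. The covering number $\mathcal N(\varepsilon,F,\cdot)$ counts closed balls with arbitrary centers. We set $L=\log(1/\varepsilon)$ and $\log_+=\max\{\log,0\}$, and $\zeta$ is the Riemann zeta function. Limits are taken as $\varepsilon\to0$ unless stated otherwise. Positive constants $c,C$ may change from line to line, and may depend on $\mathcal X$ and on $h$ when $h$ is fixed.

## 2. Preliminary

### 2.1 Problem Setting

Let $\mathcal X$ be a bounded subset of $L^2$. Let $\mathcal H_1$ be the unit ball of the RKHS $\mathcal H$ of
$$K(x,x')=\exp(-\|x-x'\|^2/h).$$
Our first object is
$$H(\varepsilon)=\log\mathcal N(\varepsilon,\mathcal H_1,\|\cdot\|_\infty).$$
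For a ball of radius $R$, replace $\varepsilon$ by $\varepsilon/R$.

Our second object is $d(\varepsilon)$, the largest number of curves $x_i\in\mathcal X$ such that every labeling $y_i\in\{-1,1\}$ satisfies $\min_iy_if(x_i)\ge\varepsilon$ for some $f\in\mathcal H_1$. To interpret it, consider all distributions satisfying the hard-margin condition $Yf(X)\ge\varepsilon$ almost surely for some $f\in\mathcal H_1$. When $d(\varepsilon)\ge2$, their minimax expected misclassification error from $n$ observations has order $\min\{1,d(\varepsilon)/n\}$ (Haussler, Littlestone and Warmuth, 1994; Alon et al., 2021).

### 2.2 Methodology: Expansion of the Classifier

Put $b=\sqrt{2/h}$, and let $x_j$ be the coordinates of $x$ in any orthonormal basis. The functions
$$e_\alpha(x)=e^{-b^2\|x\|^2/2}\,(bx)^\alpha/\sqrt{\alpha!},$$
indexed by finitely supported multi-indices, form an orthonormal basis of $\mathcal H$ on $L^2$. This follows by expanding $e^{b^2\langle x,x'\rangle}$. We write $\Phi(x)=(e_\alpha(x))_\alpha$, so that $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$. The unit ball of the RKHS on $\mathcal X$ consists of the restrictions of the elements of $\mathcal H_1$.

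## 3. Main Result on Size of the Classifier Class

### 3.1 Conditions

**Assumption 1 (Ellipsoid).** $\mathcal X=\{x:|x|_*\le1\}$, where $|x|_*^2=\sum_jx_j^2/a_j^2$, $a_j>0$, and $j^{1/\gamma}a_j\to A$ for some $A,\gamma\in(0,\infty)$.

In this case $\log\mathcal N(\varepsilon,\mathcal X,\|\cdot\|)\sim\gamma^{-1}(A/\varepsilon)^\gamma$; see (F1) in Appendix A.

**Example 1 (Smooth Path).** The set $\{\|x\|^2+\|x'\|^2\le1\}$ on $[0,1]$ satisfies Assumption 1 in the cosine basis, with $\gamma=1$ and $A=1/\pi$. Its multiple by $\sqrt2$ contains all $1$-Lipschitz curves with values in $[0,1]$. Periodic Sobolev balls of order $s$ on $[0,1]^p$ have $\gamma=p/s$.

**Assumption 2 (Monotone Path).** $\mathcal X$ is the set of nonincreasing functions from $[0,1]$ to $[0,1]$.

This set has entropy of order $1/\varepsilon$; see van der Vaart and Wellner (1996, Section 2.7).

**Example 2 (Distributional Data).** After a reflection, these curves are the quantile functions of distributions on $[0,1]$. Then $K$ is the Gaussian kernel of the Wasserstein distance (Bachoc et al., 2018).

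### 3.2 Entropy Result

Under Assumption 1, a *design* consists of finitely many $x^{(i)}\in\mathcal X$ with probability weights $p_i$. Put $q_i=p_i(1-|x^{(i)}|_*^2)$ and
$$M=\big(\sqrt{q_iq_l}\,K(x^{(i)},x^{(l)})\big)_{i,l},\qquad \Theta=\sup_{\text{designs}}\operatorname{tr}\big(M^{\gamma/2}\big).$$

**Theorem 1.** *Under Assumption 1, $\Theta$ is finite and*
$$\lim_{\varepsilon\to0}\varepsilon^\gamma H(\varepsilon)=\frac{(bA)^\gamma}{\gamma}\,\Theta .$$
*If $\gamma\ge2$, then $\Theta=1$ for every $h$. If $\gamma<2$, then $\Theta>1$ for every $h$, and $\log\Theta\asymp h^{-\gamma/(2+\gamma)}$ as $h\to0$.*

The linear functions $b\langle w,x\rangle$ with $\|w\|\le1$ have entropy asymptotic to $\gamma^{-1}(bA/\varepsilon)^\gamma$. Hence $\Theta$ is exactly the factor paid for nonlinearity. On rough curves, a universal kernel is no more expensive than a linear one to first order.

**Theorem 2.** *Under Assumption 2,*
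$$\log H(\varepsilon)=L+\Big(\frac52+o(1)\Big)\Big(\frac{c_0^2L^2}{2\pi^2h}\Big)^{1/5}.\tag{1}$$

For Lipschitz curves, Theorem 1 and Example 1 give $H(\varepsilon)=O(1/\varepsilon)$. For monotone curves, $\varepsilon H(\varepsilon)$ outgrows every power of $L$. Therefore the order of the entropy of $\mathcal X$ does not determine the order of $H(\varepsilon)$.

### 3.3 Sample Size under the Hard-Margin Condition

**Theorem 3.** *Under Assumption 2, $\log d(\varepsilon)$ also has the expansion (1). Under Assumption 1, with $\Lambda=2\gamma L/(2+\gamma)$,*
$$\log d(\varepsilon)=\Lambda+\Big(\frac{4+\gamma}{2+\gamma}+o(1)\Big)\big((bA)^\gamma\Lambda\big)^{2/(4+\gamma)}.$$

Thus on an ellipsoid the entropy is asymptotic to a pure power of $1/\varepsilon$, while the required number of curves is not. In both cases the bandwidth first affects $\log d(\varepsilon)$ through the second-order term.

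### 3.4 Proof Overview

**Step (i): Isolate one high frequency.** On an ellipsoid, only monomials with one high-frequency factor and boundedly many low-frequency factors matter (Lemma 4).

**Step (ii): Cover adaptively.** We split the high frequencies into residue classes. Each class is covered in a Hilbert norm chosen in response to the errors made in the preceding classes (Lemma 5).

**Step (iii): Count monomials.** For monotone curves, we cut $[0,1]$ into short cells. Monomials with at most one oscillating factor per cell dominate. The constant $c_0$ arises from the best allocation of the unit total variation among the cells. A similar count gives Theorem 3.

## 4. Conclusion and Discussion

The Gaussian kernel multiplies the entropy of an ellipsoid by a constant, and that of the monotone curves by an unbounded factor. We have identified both factors and the corresponding sample sizes under a hard margin.

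The results are asymptotic at a fixed bandwidth. The remainders in Theorems 2 and 3 absorb powers of $L$, so we make no claim of numerical accuracy at moderate $\varepsilon$. A closed form for $\Theta$ when $\gamma<2$, and the analogue of Theorem 2 for convex curves, are left open.

## Appendix A. Technical Lemmas

Besides textbook inequalities, we use three published results.

**(F1)** (Graf and Luschgy, 2004.) Suppose that the number of semi-axes of an ellipsoid exceeding $\varepsilon$ is asymptotic to $v\varepsilon^{-\gamma}$. Then its entropy in the Hilbert norm is asymptotic to $(v/\gamma)\varepsilon^{-\gamma}$.

**(F2)** (Pajor and Tomczak-Jaegermann, 1986.) Let $\|\cdot\|_\circ$ be a seminorm on $\mathbb R^n$, and let $E=\mathbb E\|g\|_\circ$ for a standard Gaussian vector $g$. The Euclidean unit ball $B^n$ satisfies $\log\mathcal N(\delta,B^n,\|\cdot\|_\circ)\le C(E/\delta)^2$.

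**(F3)** (Mendelson and Vershynin, 2003, Theorem 1.) Consider a class of functions bounded by $1$, a probability measure $\Pi$, and $t\in(0,1)$. Every $t$-separated subset of the class in $L^2(\Pi)$ has at most $(2/t)^{C\,\mathrm{vc}(ct)}$ elements. Here $\mathrm{vc}(t)$ is the largest size of a set shattered with gap $t$ around some level function.

The constants in (F2) and (F3) are absolute.

We cover a sum of symmetric classes by covering each summand, with radii adding up to at most $\varepsilon$. A summand that needs only one ball is approximated by zero.

**Lemma 1.** *In the setting of (F2), for $0<p\le2$ and all $\delta>0$,*
$$\log\mathcal N(\delta,B^n,\|\cdot\|_\circ)\le C_p\,n^{1-p/2}(E/\delta)^p.$$

*Proof.* Put $\delta_0=E/\sqrt n$. For $\delta\ge\delta_0$, (F2) gives $Cn(\delta_0/\delta)^2$. For $\delta<\delta_0$, refine a $\delta_0$-cover by the volume bound to obtain $Cn+n\log(3\delta_0/\delta)$. Both are at most $C_pn(\delta_0/\delta)^p$. ∎

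**Lemma 2.** *Let $f_1,\dots,f_D$ be orthonormal in $\mathcal H$, and write $f_v=\sum_i v_if_i$.*

*(a) If $\|f_v\|_\infty^2\ge\sum_i\sigma_i^2v_i^2$ for all $v$, then $H(\varepsilon)\ge\sum_i\log_+(\sigma_i/\varepsilon)$.*

*(b) If $\|f_v\|_{L^2(\Pi)}\ge3\varepsilon\|v\|$ for all $v$ and some law $\Pi$ on $\mathcal X$, then $H(\varepsilon)\ge D$ and $d(c\varepsilon)\ge cD/\log(2/\varepsilon)$.*

*Proof.* (a) Discard the indices with $\sigma_i\le\varepsilon$. Under the map $f_v\mapsto(\sigma_iv_i)_i$, the functions lying in one covering ball form a set of diameter at most $2\varepsilon$. By the isodiametric inequality, its volume is at most that of a ball of radius $\varepsilon$. These sets cover the ellipsoid with semi-axes $\sigma_i$, and comparing volumes proves the claim.

(b) The first claim follows from (a). The ball $B^D$ contains $2^D$ points that are $1/2$-separated, so (F3) gives $\mathrm{vc}(c\varepsilon)\ge cD/\log(2/\varepsilon)$. On a set shattered with gap $t$, take half the difference of two functions realizing opposite patterns. It lies in $\mathcal H_1$ and has margin $t/2$. Hence $d(t/2)\ge\mathrm{vc}(t)$. ∎

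**Lemma 3.** *Consider pairs $(S,n)$, where $S\subset\{1,\dots,J\}$ has $k$ elements and $n=(n_i)_{i\in S}$ consists of integers at least $2$. Suppose that $k\to\infty$, $k=o(J)$, $k\log J=o(\log X)$ and $\log\log X=o(k)$. Then the number of pairs with $\prod_{i\in S}(Jn_i)\le X$ is at least*
$$X(\log X)^k(k!)^{-2}e^{-o(k)}.$$

*Proof.* There are $J^ke^{-o(k)}/k!$ sets $S$. Put $T=\log\{X/(2J)^k\}\sim\log X$. By rounding down, the number of choices of $n$ is at least the volume of $\{y\in[2,\infty)^k:\prod y_i\le X/J^k\}$. This volume is
$$2^k\int_0^T\frac{e^tt^{k-1}}{(k-1)!}\,dt\ge\frac{X}{eJ^k}\,\frac{(T-1)^{k-1}}{(k-1)!}.$$
Multiplying the two counts proves the lemma. ∎

## Appendix B. Proof of Theorem 1

Until Section B.4 we take $b=1$, by replacing $\mathcal X$ with $b\mathcal X$.

### B.1 Negligible Monomials

Let $I_l=\{2^l,\dots,2^{l+1}-1\}$ for $l\ge0$. There is a constant $A_0$ such that $\|(x_j)_{j\in I_l}\|\le A_02^{-l/\gamma}$ on $\mathcal X$. Every $f\in\mathcal H_1$ can be written as
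$$f(x)=e^{-\|x\|^2/2}\sum_{r\ge0}\frac{\langle G_r,x^{\otimes r}\rangle}{\sqrt{r!}}$$
with symmetric tensors satisfying $\sum_r\|G_r\|^2\le1$.

For $r\ge1$, cut $G_r$ into boxes $I_{l_1}\times\dots\times I_{l_r}$. A *sector* $s$ consists of the boxes that share the degree $r$, the position of the first maximal level, and the other $r-1$ levels. Write $|s|$ for the sum of those other levels. Let $F_s$ be the class of the sector-$s$ components of the functions in $\mathcal H_1$.

**Lemma 4.** *There are numbers $\kappa_s>0$ with $\sum_s\kappa_s^{1/(1+\gamma)}<\infty$ such that, for every set $\mathcal S$ of sectors and every $\varepsilon>0$,*
$$\log\mathcal N\Big(\varepsilon,\sum_{s\in\mathcal S}F_s,\|\cdot\|_\infty\Big)\le\Big(\sum_{s\in\mathcal S}\kappa_s^{1/(1+\gamma)}\Big)^{1+\gamma}\varepsilon^{-\gamma}.$$

*Proof.* The box of sector $s$ with maximal level $l$ has dimension $n_l=2^{l+|s|}$. A tensor $G$ on this box contributes at most $w_l\|G\|_\circ$ to the sup-norm, where
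$$w_l=\frac{A_0^r\,n_l^{-1/\gamma}}{\sqrt{r!}},\qquad \|G\|_\circ=\sup_{\|u_i\|=1}\langle G,u_1\otimes\dots\otimes u_r\rangle\le\|G\|.$$
For $\rho_i\in[-1,1]$ we have $1-\prod_i\rho_i\le\sum_i(1-\rho_i)$. Hence the Sudakov–Fernique inequality bounds the Gaussian mean of $\|\cdot\|_\circ$ by $\sum_i2^{l_i/2}\le r2^{l/2}$. By Lemma 1 with $p=\min\{\gamma,2\}/2$, the entropy of the box at radius $\delta$ is at most
$$Cr^p\,2^{-p|s|/2}\,n_l\,(w_l/\delta)^p.\tag{2}$$

The $w_l$ decrease geometrically. So for small $c$, the boxes with $w_l\le c\varepsilon$ contribute at most $\varepsilon/2$ in total, and we discard them. If any boxes remain, let $l^*$ be the largest remaining level. Then $w_{l^*}\asymp\varepsilon$.

Cover level $l\le l^*$ at radius $\delta_l=c\varepsilon2^{-(l^*-l)/(2\gamma)}$, so that $\sum_l\delta_l\le\varepsilon/2$. Since $p\le\gamma/2$, we have $(w_l/\delta_l)^p\le C2^{3(l^*-l)/4}$. Since also $n_l=n_{l^*}2^{-(l^*-l)}$, the bounds (2) add up to at most
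$$Cr^p2^{-p|s|/2}n_{l^*}\le\kappa_s\varepsilon^{-\gamma},\qquad \kappa_s=C^r(r!)^{-\gamma/2}2^{-p|s|/2}.$$
Summing geometric series over the other levels gives
$$\sum_s\kappa_s^{1/(1+\gamma)}\le\sum_rrC^r(r!)^{-\gamma/(2+2\gamma)}<\infty.$$
Finally, divide $\varepsilon$ among the sectors of $\mathcal S$ in proportion to $\kappa_s^{1/(1+\gamma)}$. ∎

### B.2 Adaptive Covering

**Lemma 5.** *Let $\mathcal T$ be a compact convex set of positive semidefinite $q\times q$ matrices. For $g=(g_j)\in\ell^2(\mathbb R^q)$, put*
$$D(g)=\sum_ja_j^2g_jg_j^\top,\qquad \|g\|_{\mathcal T}^2=\max_{T\in\mathcal T}\operatorname{tr}(TD(g)).$$
*Then the unit ball $U$ of $\ell^2(\mathbb R^q)$ satisfies*
$$\limsup_{\varepsilon\to0}\varepsilon^\gamma\log\mathcal N(\varepsilon,U,\|\cdot\|_{\mathcal T})\le\frac{A^\gamma}{\gamma}\max_{T\in\mathcal T}\operatorname{tr}(T^{\gamma/2}).$$

*Proof.* Fix $\eta\in(0,1)$, then a small $\theta\in(0,1)$, then a large integer $N$. Let $\mathcal T_\eta$ be a finite $\eta$-net of $\mathcal T$ in operator norm, translated by $2\eta I$. For every $T\in\mathcal T$, some $S\in\mathcal T_\eta$ satisfies $S\succeq T+\eta I$. Put $\Theta_\eta=\max_{S\in\mathcal T_\eta}\operatorname{tr}(S^{\gamma/2})$.

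Split the indices $j$ into residue classes modulo $N$. For $S\in\mathcal T_\eta$ with eigenvalues $\mu_i$, consider the unit ball of one class in the norm $\operatorname{tr}(SD(\cdot))^{1/2}$. It is an ellipsoid with semi-axes $a_j\sqrt{\mu_i}$, where $j$ runs over the class. By (F1), its entropy at radius $\varepsilon$ is at most
$$(1+o(1))\,\frac{A^\gamma\Theta_\eta}{N\gamma}\,\varepsilon^{-\gamma}.$$
For every class and every $S$, fix minimal covers at the radii $\varepsilon$ and $\theta\varepsilon$.

Take $g\in U$, with parts $g^{(1)},\dots,g^{(N)}$. Round $\|g^{(l)}\|$ up to a positive multiple $s_l\le1$ of $1/N$. Then $\sum_l s_l^2\le(1+N^{-1/2})^2\le1+\eta$. Start from any $T_1\in\mathcal T$, and do the following for $l=1,\dots,N$.

1. Choose $S_l\in\mathcal T_\eta$ with $S_l\succeq T_l+\eta I$.
2. Approximate $g^{(l)}/s_l$ in the cover for $S_l$, using radius $\varepsilon$ if $s_l\le\theta$ and radius $\theta\varepsilon$ otherwise. Multiply the center by $s_l$ to obtain $\hat g^{(l)}$.
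3. Put $\Delta_l=\varepsilon^{-2}D(g^{(l)}-\hat g^{(l)})$. Let $T_{l+1}$ be the Frobenius projection of $T_l+\Delta_l/\theta$ onto $\mathcal T$.

By construction, $\operatorname{tr}(S_l\Delta_l)\le\min\{s_l,\theta\}^2$. Therefore
$$\sum_l\operatorname{tr}(T_l\Delta_l)\le1+\eta,\qquad\sum_l\|\Delta_l\|_F^2\le2\theta^2/\eta^2.$$
For every $T\in\mathcal T$, the projection step gives
$$\|T_{l+1}-T\|_F^2\le\|T_l-T\|_F^2+2\theta^{-1}\operatorname{tr}((T_l-T)\Delta_l)+\theta^{-2}\|\Delta_l\|_F^2 .$$
Summing over $l$, we obtain
$$\sum_l\operatorname{tr}(T\Delta_l)\le1+\eta+\tfrac12\theta\operatorname{diam}(\mathcal T)^2+\theta/\eta^2\le1+2\eta$$
for small $\theta$. The classes are disjoint, so $\|g-\hat g\|_{\mathcal T}^2\le(1+2\eta)\varepsilon^2$.

The number of possible sequences $(s_l,S_l)_l$ is bounded independently of $\varepsilon$, and at most $2/\theta^2$ classes use the finer cover. Hence the logarithm of the number of possible $\hat g$ is at most
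$$(1+o(1))\Big(1+\frac{2\theta^{-2-\gamma}}N\Big)\frac{A^\gamma\Theta_\eta}{\gamma}\,\varepsilon^{-\gamma}.$$
Let $\varepsilon\to0$, then $N\to\infty$, then $\eta\to0$. ∎

### B.3 The Limit

**Lower bound.** Fix a design. By continuity, we may assume that its points are supported on the first $m$ coordinates, with $m$ as large as we like. The operator $T=\sum_iq_i\Phi(x^{(i)})\otimes\Phi(x^{(i)})$ has the same nonzero eigenvalues $\mu_r$ as $M$.

Write $x=y+z$, where $y$ consists of the first $m$ coordinates. For vectors $g_j$ in the range of $T$, the function
$$f(x)=e^{-\|z\|^2/2}\sum_{j>m}x_j\langle g_j,\Phi(y)\rangle\tag{3}$$
has squared RKHS norm $\sum_j\|g_j\|^2$. Put $\bar a=\sup_{j>m}a_j$. Take $y=x^{(i)}$, maximize over $|z|_*^2\le1-|y|_*^2$, and average with the weights $p_i$. This gives
$$\|f\|_\infty^2\ge e^{-\bar a^2}\sum_{j>m}a_j^2\langle g_j,Tg_j\rangle .$$
By Lemma 2(a),
$$H(\varepsilon)\ge\sum_r\sum_{j>m}\log_+\frac{e^{-\bar a^2/2}a_j\sqrt{\mu_r}}{\varepsilon}\sim e^{-\gamma\bar a^2/2}\,\frac{A^\gamma}{\gamma}\operatorname{tr}(M^{\gamma/2})\,\varepsilon^{-\gamma}.$$
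Letting $m\to\infty$ and optimizing the design proves the lower bound. Lemma 4 gives $H(\varepsilon)=O(\varepsilon^{-\gamma})$, so $\Theta<\infty$.

**Upper bound.** Fix an integer $t$, put $m=2^t-1$, and split $f\in\mathcal H_1$ into three parts.

The first part contains the sectors with $r>t+1$, or with one of the other levels at least $t$. By Lemma 4, its entropy is at most $\tau_t\varepsilon^{-\gamma}$, where $\tau_t\to0$ as $t\to\infty$.

The second part contains the monomials of degree at most $t+1$ in the first $m$ coordinates. It is finite-dimensional and has entropy $O_t(L)$.

The third part contains the remaining monomials. These are $x_jy^\alpha$ with $j>m$ and $|\alpha|\le t$. So it has the form (3), with $\sum_j\|g_j\|^2\le1$ and with $\Phi(y)$ replaced by its projection $\Psi(y)$ onto these finitely many $\alpha$. By the Cauchy–Schwarz inequality, its sup-norm is at most $\|g\|_{\mathcal T}$ for
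$$\mathcal T=\operatorname{conv}\{(1-|y|_*^2)\Psi(y)\Psi(y)^\top:y\in\mathbb R^m,\ |y|_*\le1\}.$$
Every $T\in\mathcal T$ is a compression of the operator of a design. Hence $\operatorname{tr}(T^{\gamma/2})\le\Theta$ by the min–max principle, and Lemma 5 applies.

Cover the three parts at the radii $\eta\varepsilon$, $\eta\varepsilon$ and $(1-2\eta)\varepsilon$. We obtain
$$\limsup_{\varepsilon\to0}\varepsilon^\gamma H(\varepsilon)\le\tau_t\eta^{-\gamma}+(1-2\eta)^{-\gamma}A^\gamma\Theta/\gamma.$$
Let $t\to\infty$, and then $\eta\to0$.

### B.4 Properties of the Constant

We have $\operatorname{tr}M\le1$, and the design $\{0\}$ gives $M=1$. Hence $\Theta=1$ for $\gamma\ge2$.

Now let $s=\gamma/2<1$. Put weight $1-t$ on $0$ and weight $t$ on a point with $0<|x|_*<1$. As $t\to0$, we have $\operatorname{tr}M=1-O(t)$ and $\det M\asymp t$. So $\operatorname{tr}(M^s)\ge1-Ct+ct^s>1$ for small $t$.

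Finally let $h\to0$, with constants independent of $h$. Put $W=b^{2\gamma/(2+\gamma)}$.

For the lower bound, (F1) shows that $\mathcal X/2$ contains $N=\lfloor e^{cW}\rfloor$ points at mutual distances at least $\sqrt{2W}/b$, for some $c\le1/2$. Their kernel matrix has off-diagonal entries at most $e^{-W}$, so it dominates $I/2$. With equal weights, $M\succeq 3I/(8N)$. Hence $\Theta\ge cN^{1-s}$.

For the upper bound, put $v_j=1+W/(ba_j)^2\ge1+c(j/W)^{1/s}$. On $\mathcal X$, we have $\sum_\alpha v^\alpha e_\alpha(x)^2=e^{W|x|_*^2}\le e^W$. For the operator $T$ of any design, concavity and Hölder's inequality give
$$\operatorname{tr}(T^s)\le\sum_\alpha T_{\alpha\alpha}^s\le e^{sW}\prod_j\big(1-v_j^{-s/(1-s)}\big)^{-(1-s)}.$$
The logarithm of the product is at most
$$W\int_0^\infty-\log\{1-(1+cu^{1/s})^{-s/(1-s)}\}\,du\le CW .$$
Thus $\log\Theta\asymp W\asymp h^{-\gamma/(2+\gamma)}$. ∎

## Appendix C. Proof of Theorem 2

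Put $B=c_0b/(2\pi)$ and $k=\lfloor(BL)^{2/5}\rfloor$. We must show that $\log(\varepsilon H(\varepsilon))=5k/2+o(k)$.

Each $x\in\mathcal X$ equals $\int 1_{[0,s)}\,d\nu(s)$ for a probability measure $\nu$ on $[0,1]$. Cut $[0,1]$ into $J$ equal cells, where $J\in[L^5,2L^5)$ is a power of two. For $g\in L^2[0,1]$ with mean zero, let $G(s)=\int_0^sg$, and let $g^i$ be the norm-preserving copy of $g$ on cell $i$. Then
$$\langle x,g^i\rangle=J^{-1/2}\int_{\text{cell }i}G(Js-i+1)\,d\nu(s).\tag{4}$$

### C.1 Lower Bound

Let $y_0$ attain the maximum defining $c_0$, and put $u=y_0^2/(1+y_0^2)$. The first-order condition gives
$$-\log(1-u)=2u,\qquad c_0=2\sqrt{u(1-u)}.$$
Put $N=\lfloor k/u\rfloor$ and $(N)_k=N!/(N-k)!$. Stirling's formula and the first identity give $(N)_k=\{eN(1-u)\}^ke^{o(k)}$. The second identity then gives
$$\sqrt{(N)_k}\,N^{-k}=(c_0/2)^k(k!)^{-1/2}e^{o(k)}.\tag{5}$$

On mean-zero functions, the map $g\mapsto G$ has singular values $1/(\pi n)$, $n\ge1$. Restrict it to the hyperplane $\int G=0$. By interlacing, there are orthonormal mean-zero functions $g_n$, $n\ge2$, whose primitives $G_n$ are orthogonal, have mean zero, and satisfy $\|G_n\|\ge1/(\pi n)$.

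Define a law $\Pi$ on $\mathcal X$ as follows. Choose $N$ distinct cells uniformly at random, and choose an independent uniform point in each. Let $\nu$ give mass $1/N$ to each point. For the pairs of Lemma 3, put
$$P_{S,n}(x)=\prod_{i\in S}b\langle x,g^i_{n_i}\rangle .$$
The functions $e^{-b^2\|x\|^2/2}P_{S,n}$ are orthonormal in $\mathcal H$. Conditioning on the chosen cells and using (4) shows that the $P_{S,n}$ are orthogonal in $L^2(\Pi)$. All cells of $S$ are chosen with probability at least $(N)_k/J^k$, so
$$\|P_{S,n}\|_{L^2(\Pi)}\ge\sqrt{(N)_k}\Big(\frac b{\pi N}\Big)^k\prod_{i\in S}(Jn_i)^{-1}.$$

Since $\|x\|\le1$, Lemma 2(b) applies to the pairs with $\prod_i(Jn_i)\le X$, where
$$X=\frac{e^{-b^2/2}}{3\varepsilon}\sqrt{(N)_k}\Big(\frac b{\pi N}\Big)^k.$$
Here $\log X\sim L$. By Lemma 3 and (5), the number $D$ of these pairs satisfies
$$\varepsilon D\ge(BL)^k(k!)^{-5/2}e^{-o(k)}=e^{5k/2-o(k)}.\tag{6}$$
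As $H(\varepsilon)\ge D$, this proves the lower bound.

### C.2 Weights

We use an orthonormal basis with two groups of functions. The coarse group consists of the constant and the Haar functions of levels $0\le l<\log_2J$. The fine group consists of the copies of $\sqrt2\cos(\pi nt)$, $n\ge1$, on each cell. Write $x_{i,n}$ for the fine coordinates.

The weight $\omega(\alpha)$ of a monomial is the product of the following factors.

- Each occurrence of the constant contributes $2$, and each occurrence of a level-$l$ Haar function contributes $2^{l+1}$.
- Each occurrence of $x_{i,n}$ contributes $n$.
- Each cell with exactly $r$ fine factors contributes $\lambda_r$, where $\lambda_0=1$, $\lambda_1=JL/k^2$, and $\lambda_r=JL^r$ for $r\ge2$.

In particular, $\omega(\alpha)\ge2^{|\alpha|}$. With $\eta=k/L$, define
$$Z=\sum_\alpha\omega(\alpha)^{-1-\eta},\qquad V=\sup_{x\in\mathcal X}\sum_\alpha\omega(\alpha)^{1-\eta}\frac{(bx)^{2\alpha}}{\alpha!}.$$
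Both are at least $1$.

**Lemma 6.** *We have $\log Z\le k+o(k)$ and $\log V\le2k+o(k)$.*

*Proof.* Both sums factor over the coarse group and the cells. Level $l$ has $2^l$ Haar functions, and their squared coefficients add up to at most $2^{-l}$ on $\mathcal X$. So the coarse group contributes $O(\log J)=o(k)$ to each logarithm.

Write $\zeta=\zeta(1+\eta)\le1+L/k$. The cells contribute to $\log Z$ at most
$$J\sum_{r\ge1}\zeta^r/\lambda_r\le k+o(1).$$

For $V$, let $m_i$ be the $\nu$-mass of cell $i$, and put $Q_i=b^2\sum_nn^{1-\eta}x_{i,n}^2$. By (4) and the Cauchy–Schwarz inequality,
$$x_{i,n}^2\le\frac{m_i}{J\pi^2n^2}\int_{\text{cell }i}\{1-\cos(2\pi nJs)\}\,d\nu(s).$$
For every $\varphi$, we have $\sum_{n\ge1}n^{-1-\eta}\cos(n\varphi)\ge-1$. To see this, integrate the inequality $\sum_{n\ge1}e^{-nt}\cos(n\varphi)\ge-e^{-t}$ against $t^\eta dt/\Gamma(1+\eta)$. Hence
$$Q_i\le\frac{b^2m_i^2(2+L/k)}{\pi^2J}.$$
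The factor of cell $i$ in $V$ is therefore at most
$$\sum_{r\ge0}\frac{\lambda_rQ_i^r}{r!}\le1+(ym_i)^2+\frac{CL^4m_i}{J},\qquad y=(1+o(1))\frac{bL}{\pi k^{3/2}}.$$
Since $\log(1+(ym_i)^2)\le c_0ym_i$ and $\sum_im_i\le1$, the cells contribute at most $c_0y+o(1)=2k+o(k)$ to $\log V$. ∎

### C.3 Upper Bound

Let shell $l$ consist of the $\alpha$ with $2^l\le\omega(\alpha)<2^{l+1}$. It has $n_l\le4Z2^{l(1+\eta)}$ elements, each of degree at most $l$. Let
$$P_l(x)=\sum_{\alpha\in\text{shell }l}\xi_\alpha\frac{(bx)^\alpha}{\sqrt{\alpha!}}$$
with independent standard Gaussian $\xi_\alpha$. Its variance on $\mathcal X$ is at most $\sigma_l^2=V2^{-l(1-\eta)}$. We claim that
$$\mathbb E\|P_l\|_\infty\le C(l+1)^{5/2}\sigma_l.\tag{7}$$

Let $P$ be any polynomial of degree at most $l$. Markov's inequality on segments of the convex set $\mathcal X$ gives $|P'(x)[y-z]|\le4l^2\|P\|_\infty$ for $x,y,z\in\mathcal X$. Applying it twice gives
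$$|P''(x)[y-z,y-z]|\le16l^4\|P\|_\infty.$$

Put $N_l=16(l+1)^4$. Write $x$ as the average of $N_l$ copies of itself. Replace the copies one at a time by independent steps $1_{[0,s)}$ with $s\sim\nu$. Each replacement has mean zero, so by Taylor's formula the expected value of $P$ changes in total by at most $8l^4\|P\|_\infty/N_l\le\|P\|_\infty/2$. Hence
$$\|P\|_\infty\le2\sup_{\mathcal X_l}|P|,$$
where $\mathcal X_l$ is the set of averages of $N_l$ steps.

The canonical metric of $P_l$ is at most $C\|x-x'\|$, because it is dominated by that of the kernel $e^{b^2\langle x,x'\rangle}$. Rounding the jump positions shows that $\mathcal X_l$ has entropy at most $N_l\log(2+C/\delta^2)$ at radius $\delta$ in this metric. Dudley's inequality now gives
$$\mathbb E\|P_l\|_\infty\le C\sigma_l\sqrt{N_l\log(2+C/\sigma_l^2)}.$$
Since $\sigma_l^2\ge2^{-l}$, this proves (7).

Cover shell $l$ at radius $\varepsilon/\{2(l+1)^2\}$. The factor $e^{-b^2\|x\|^2/2}$ only decreases the errors. By (7) and Lemma 1 with $p=1$ and $p=2$, the entropy of this shell is at most
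$$C(l+1)^9\min\Big\{\frac{\sqrt{ZV}\,2^{l\eta}}{\varepsilon},\ \frac{V2^{-l(1-\eta)}}{\varepsilon^2}\Big\}.$$
Use the first bound up to $l_0=\lceil\log_2(\sqrt V/\varepsilon)\rceil$, and the second beyond it. By Lemma 6, $2^{l_0\eta}=e^{k+o(k)}$. Therefore
$$\varepsilon H(\varepsilon)\le CL^{10}\sqrt{ZV}\,2^{l_0\eta}\le e^{5k/2+o(k)}.\qquad∎$$

## Appendix D. Proof of Theorem 3

Under Assumption 2, the upper bound follows from Theorem 2 and $d(\varepsilon)\log2\le H(\varepsilon/2)$. The lower bound follows from (6) and Lemma 2(b). Constant factors in $\varepsilon$ and powers of $L$ are absorbed in the remainder.

Now suppose that Assumption 1 holds, and rescale so that $b=1$. Put
$$k=\lfloor(A^\gamma\Lambda)^{2/(4+\gamma)}\rfloor,\qquad\eta=k/\Lambda,\qquad\kappa=\frac{4+\gamma}{2+\gamma}.$$
Note that $k^2=o(\Lambda)$. We must show that $\log d(\varepsilon)=\Lambda+\kappa k+o(k)$.

**Upper bound.** Put $\beta_\alpha=(|\alpha|+1)a^\alpha/\sqrt{|\alpha|!}$. By the multinomial theorem, on $\mathcal X$ we have
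$$\sum_\alpha e_\alpha(x)^2/\beta_\alpha^2\le\sum_{r\ge0}(r+1)^{-2}<2.$$
For $\delta>0$, let $D=\#\{\alpha:\beta_\alpha>\delta\}$. The other coordinates of $\Phi(x)$ have total squared norm at most $2\delta^2$.

Suppose that $x^{(1)},\dots,x^{(n)}$ admit every labeling with margin $\varepsilon$. Then $\|\sum_iv_i\Phi(x^{(i)})\|\ge\varepsilon\sum_i|v_i|$ for all $v\in\mathbb R^n$. Let $Q$ project onto the orthogonal complement of the $D$ vectors $(e_\alpha(x^{(i)}))_i$ with $\beta_\alpha>\delta$. Take $v=Q\sigma$ for a uniform sign vector $\sigma$. Then
$$\varepsilon(n-D)\le\varepsilon\,\mathbb E\langle\sigma,Q\sigma\rangle\le\mathbb E\Big\|\sum_iv_i\Phi(x^{(i)})\Big\|\le\sqrt{2n}\,\delta .$$
Hence $d(\varepsilon)\le\max\{2D,\,8\delta^2/\varepsilon^2\}$.

To bound $D$, put $s=\gamma(1+\eta)$ and $z=k^{-s/2}$. Since $(r+1)^2k^r/r!\le Ck^2e^k$ for all $r$,
$$D\le\delta^{-s}\sum_\alpha\beta_\alpha^s\le\delta^{-s}(Ck^2e^k)^{s/2}\prod_j(1-za_j^s)^{-1}.$$
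We have $z\sim k^{-\gamma/2}\to0$ and $\sum_ja_j^s\sim A^\gamma/\eta$. So the logarithm of the product is $k+o(k)$.

Choose $\delta$ so that $\delta^2/\varepsilon^2=e^{\Lambda+\kappa k}$. Then $\gamma\log(1/\delta)=\Lambda-\gamma\kappa k/2$, and
$$\log D\le\Lambda+\Big(2+\frac\gamma2-\frac{\gamma\kappa}2\Big)k+o(k)=\Lambda+\kappa k+o(k).$$

**Lower bound.** Let $\Pi$ be the law of the curve with coordinates
$$x_j=\pm a_j\,j^{-(1+\eta)/2}\,\zeta(1+\eta)^{-1/2}$$
and independent uniform signs. It is supported on $\mathcal X$, and multilinear monomials are orthogonal in $L^2(\Pi)$.

Put $J=\lceil L\rceil$, $\rho_0=2\gamma/(2+\gamma)$, and $1/\rho=1/\rho_0+\eta/2$. To each pair of Lemma 3, associate the monomial $\prod_{i\in S}x_{J(n_i-1)+i}$. These monomials are distinct and multilinear. Uniformly over the pairs, their $L^2(\Pi)$-norms are at least
$$e^{-o(k)}(A\sqrt\eta)^k\prod_{i\in S}(Jn_i)^{-1/\rho}.$$
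The factor $e^{-\|x\|^2/2}$ is bounded below on $\mathcal X$. Hence Lemma 2(b) applies to the pairs with $\prod_i(Jn_i)\le X$, where
$$\log X=\rho\{L+k\log(A\sqrt\eta)-o(k)\}=\Lambda-\frac{\rho_0k}2+\rho_0k\log(A\sqrt\eta)+o(k).$$
The definition of $k$ gives $(A\sqrt\eta)^{\rho_0}\Lambda\sim k^2$. By Lemma 3 and Stirling's formula, the logarithm of the number of these pairs is at least
$$\Lambda+(2-\rho_0/2)k-o(k)=\Lambda+\kappa k-o(k).$$
Lemma 2(b), with $\varepsilon/c$ in place of $\varepsilon$, completes the proof. ∎
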